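# Path-aware farthest-point exploration in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a mobile robot travels when it explores a convex planar area by repeatedly heading for the point farthest from all samples, while sampling along its path at spacing at most $\varepsilon$. This is the rule behind the exploration robots of Voronoi Simultaneous Optimistic Optimization (VSOO). The cost is the distance traveled until every point is within $\varepsilon$ of a sample, in the worst case over the initial samples. For a VSOO exploration robot, which stops at its targets, we show that the cost is $\Theta(\varepsilon^{-2})$, just as if the intermediate samples were discarded. Suppose instead that the robot drives through each target and holds its heading for between one and two times the smaller of $h$ and the distance just covered. For $\varepsilon\le h\le 10^{-5}$, the worst-case cost then has order $h^{-1/2}\varepsilon^{-3/2}$, up to a factor $(h/\varepsilon)^{o(1)}$. The upper bound rests on an ordered version of the point-line incidence theorem of Cohen, Pohoata and Zakharov, which we prove in full. It also gives the upper bound $\varepsilon^{-7/4-o(1)}$ for robots with bounded curvature and trips of bounded length.

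*Keywords:* Path-aware optimization, Voronoi exploration, farthest-point sampling, convergence analysis, point-line incidences

## 1. Introduction

We consider a robot that must sample close to every point of its operating area. This task underlies the global guarantees of VSOO (Sântejudean et al., n.d.), a method for maximizing an unknown Lipschitz function with mobile robots. An exploration robot in VSOO selects a largest Voronoi cell of the current samples. It then visits a few points on the frontier of that cell, among them the point of the area farthest from all samples.

VSOO uses Voronoi cells so that the samples taken between targets are not wasted. Its analysis, however, sets these samples aside. Our question is how much they are worth. In the plane, a packing argument shows that $O(\varepsilon^{-2})$ trips suffice to come within $\varepsilon$ of every point. If each trip covered a fresh strip of width $\varepsilon$, about $\varepsilon^{-1}$ long trips would suffice. We show that the worst-case exponent depends on what the robot does on reaching a target. It is $2$ if the robot stops, and $3/2$ if the robot drives through.

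### Literature review

Farthest-point sampling is well understood when travel is free and only the targets are sampled (Gonzalez, 1985; Pronzato and Zhigljavsky, 2023). Planned sweeps achieve the optimal length, of order $\varepsilon^{-1}$, but do not follow this rule (Choset, 2001). The flat-case rate of VSOO counts steps of fixed maximum length as $\varepsilon\to0$, so that each trip contributes boundedly many samples. We study the complementary regime, in which the robot samples its path at resolution $\varepsilon$. We know of no earlier bound below $O(\varepsilon^{-2})$ for farthest-point travel in this regime.

Closest to our analysis is the minimal distance problem, in which one chooses points in a unit square and a line through each. Cohen et al. (2025) proved that if every point is $\eta$-far from all the other lines, there are at most $\eta^{-3/2-o(1)}$ points. After constructions by Logunov and Zakharov (2025) and Hunter et al. (2026), Pohoata (2026) showed that this exponent is sharp.

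That upper bound does not apply to a robot, whose targets avoid only the *earlier* parts of its path. Finding many incidences is not enough either. In the parabola configuration of Pohoata (2026, Section 2.3), $N$ pairs form about $N^{4/3}$ incidences, yet they can be ordered so that no point lies on an earlier line.

### Approach and contribution

We prove that the exponent $3/2$ persists when points avoid only earlier lines (Theorem 1). This leads to the following worst-case distances.

| Motion | Distance | Result |
|---|---|---|
| VSOO cell expansions | $\Theta(\varepsilon^{-2})$ | Theorem 3 |
| Run-out $h$, with $\varepsilon\le h\le10^{-5}$ | $h^{-1/2}\varepsilon^{-3/2}$, up to constants and $(h/\varepsilon)^{o(1)}$ | Theorems 2 and 4 |
| Bounded curvature and trip length | at most $\varepsilon^{-7/4-o(1)}$ | Corollary 1 |

The upper bounds hold for all initial samples, whatever other robots do. The lower bounds use specially constructed initial samples, and Theorem 4 also chooses the run-outs within their allowed range.

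From Cohen et al. (2025) we take the rescaling of thin rectangles, the passage to a uniform subset, and the search for a rectangle in which slope and position are nearly independent. Like them, we use the high-low inequality, which goes back to Roth (1972) and Guth et al. (2019). The triangular truncation of a matrix is also classical (Kwapień and Pełczyński, 1970). The additional ingredients are a coarse incidence estimate that respects the order, and a random walk that replaces their analysis of Lipschitz branching functions.

Section 2 states the problem and Section 3 describes the exploration rule. Section 4 proves the ordered incidence bound, Section 5 derives the travel bounds, and Section 6 concludes.

## 2. Problem statement and preliminaries

Let $X\subseteq[-1,1]^2$ be compact and convex. For a finite set of samples $S\subset X$, define

$$\overline\delta(S)=\max_{x\in X}\min_{s\in S}\|x-s\|.$$

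This is the largest Voronoi cell size, and we call a point that attains it *farthest*. The robot starts at $z_0$, with a finite set $S_0\ni z_0$ of samples already available. It must achieve $\overline\delta(S)\le\varepsilon$, where $0<\varepsilon\le1$. For an $M$-Lipschitz objective, the best sample is then $M\varepsilon$-optimal.

**Assumption 1.** ***Sampling along the path:*** *The robot samples at each of its targets and stops. Consecutive sampling positions are at most $\varepsilon$ apart along its path. Other robots may add finitely many samples during each trip.*

Thus, every point of a completed trip is within $\varepsilon/2$ of a sample.

We write $A\lesssim B$ when $A\le CB$ for an absolute constant $C$. Logarithms are natural unless a base is shown. We also use the increasing function

$$E(t)=\exp\left(\frac{C\log(16+t)}{(\log\log(16+t))^{1/4}}\right)=t^{o(1)}\qquad(t\to\infty),$$

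whose absolute constant $C$ may be enlarged from one statement to the next.

## 3. Exploration rule

In VSOO, the exploration robot selects a largest cell and drives along straight segments to four points of that cell. One of them is a point of the cell farthest from its center. We need no other property of this expansion.

Algorithm 1 keeps only the farthest point as a target, and adds a *run-out* controlled by $h\in[0,1]$.

**Algorithm 1** Farthest-point exploration with run-out

**Input:** $X$, $S_0$, $z_0$, $\varepsilon$, $h$

1. Set $S=S_0$ and $j=1$.
2. If $\overline\delta(S)\le\varepsilon$, terminate. Otherwise select a farthest point $p_j$.
3. Set $d_j=\|p_j-z_{j-1}\|$ and $\lambda_j=\min\{d_j,h\}$.
4. Drive straight to $p_j$, and hold the heading for a further distance $t_j\in[\lambda_j,2\lambda_j]$. Stop earlier only to avoid leaving $X$. Call the stop $z_j$.
5. Add all new samples to $S$, increase $j$, and return to line 2.

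We call the segment $[z_{j-1},z_j]$ *leg* $j$. The distance traveled is the total length of the legs. For VSOO, it is the total length of the expansions begun while $\overline\delta(S)>\varepsilon$, including the travel to each cell.

**Remark 1.** *The run-out models inertia. Suppose a robot starts from rest, with acceleration at most $a$ and speed at most $\overline v$, and crosses its target as fast as it can. It then needs the distance $\min\{d_j,\overline v^2/(2a)\}$ to stop. The range for $t_j$ allows braking at between half and full effort.*

## 4. Points that avoid earlier lines

Consider triples $(x_i,y_i,\theta_i)\in[0,1)^3$, each describing a point and the line of slope $\theta_i$ through it. Define

$$u_i=y_i-\theta_ix_i,\qquad \Delta_{ij}=y_j-\theta_ix_j-u_i.$$

The sequence is *$\eta$-ordered* if $|\Delta_{ij}|\ge\eta$ whenever $i<j$.

Section 4.1 bounds the length of such a sequence in terms of its concentration. Section 4.2 gives a fact about random walks, and Section 4.3 combines the two.

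### 4.1. An estimate at one location

Let $M_P(w)$ be the largest number of points $(x_i,y_i)$ in a closed axis-parallel square of side $w$. Define $M_L(w)$ in the same way for the pairs $(\theta_i,u_i)$.

**Lemma 1.** *Let $b\ge8$ and $1\le\rho<R$ be integers, and take a $3b^{-R}$-ordered sequence with $m$ terms. For a uniformly random index $i$, let $I$ be the mutual information between $\lfloor b^{\rho+1}\theta_i\rfloor$ and $(\lfloor b^{\rho+1}x_i\rfloor,\lfloor b^{\rho+1}y_i\rfloor)$. Then*

$$m\lesssim b^3R\log(2m)\,e^{4I}\max_{\rho\le r\le R}b^{3r/2}\sqrt{M_P(b^{-r})M_L(b^{-r})},\tag{1}$$

*where $r$ ranges over integers.*

*Proof.* For $w\le1$, let $\chi_w$ be the uniform probability density on $[-w/2,w/2]^2$. Define

$$B(G,F)=\iiint G(\theta,u)F(x,\theta x+u)\,dx\,du\,d\theta,$$

$$K_w(i,j)=B\big(\chi_w(\cdot-(\theta_i,u_i)),\ \chi_w(\cdot-(x_j,y_j))\big).$$

Let $U,V$ be independent and uniform on $[-w/2,w/2]$. Integrating in $u$ gives

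$$K_w(i,j)=\frac1w\,\mathbb E\left(1-\frac{|\Delta_{ij}-\theta_iV-x_jU-UV|}{w}\right)_+.$$

Hence $0\le K_w\le1/w$, and $K_w(i,j)=0$ if $|\Delta_{ij}|\ge3w$. Restricting to $|U|,|V|\le w/10$ shows that $K_w(i,j)\ge1/(100w)$ if $|\Delta_{ij}|\le w/2$.

We bound $\Sigma=\sum_{i\le j}K_{b^{-\rho}}(i,j)$ from both sides.

**Change of scale:** The Fourier transform of $u\mapsto\int F(x,\theta x+u)\,dx$ is $\xi\mapsto\widehat F(-\theta\xi,\xi)$. Suppose $G$ is supported in $|\theta|\le2$. Cauchy–Schwarz, Plancherel and the substitution $\zeta=(-\theta\xi,\xi)$, for which $\|\zeta\|\le\sqrt5|\xi|$, give

$$|B(G,F)|^2\lesssim\|G\|_2^2\int\frac{|\widehat F(\zeta)|^2}{\|\zeta\|}\,d\zeta.\tag{2}$$

If $F$ is supported in $|x|\le2$, the same bound holds with $F$ and $G$ exchanged.

For unit vectors $\alpha,\beta\in\mathbb R^m$, put

$$G_w=\sum_i\alpha_i\chi_w(\cdot-(\theta_i,u_i)),\qquad F_w=\sum_j\beta_j\chi_w(\cdot-(x_j,y_j)).$$

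At most $M_P(w)$ terms of $F_w$ overlap at any point, so $\|F_w\|_2^2\le w^{-2}M_P(w)$. Moreover, $F_w=F_{w/b}*\mu$, where $\mu$ is uniform on the centers of the $b^2$ equal subsquares of $[-w/2,w/2]^2$. Since $|\widehat\mu(\zeta)-1|^2\lesssim w\|\zeta\|$,

$$\int\frac{|\widehat F_w-\widehat F_{w/b}|^2}{\|\zeta\|}\,d\zeta\lesssim w\|F_{w/b}\|_2^2\le b^2w^{-1}M_P(w).$$

The same estimates hold for $G_w$, with $M_L$. Now write

$$\alpha^T(K_w-K_{w/b})\beta=B(G_w,F_w-F_{w/b})+B(G_w-G_{w/b},F_{w/b}).$$

Applying (2) and its counterpart yields the high-low inequality in operator norm:

$$\|K_w-K_{w/b}\|\lesssim b^2w^{-3/2}\sqrt{M_P(w)M_L(w)}.\tag{3}$$

**Upper bound on $\Sigma$:** Every $m\times m$ matrix $A$ satisfies

$$\Big|\sum_{i\le j}A_{ij}\Big|\lesssim m\log(2m)\|A\|.\tag{4}$$

Indeed, the diagonal contributes at most $m\|A\|$. Classify the pairs $i<j$ by the highest binary digit in which they differ. Each class is a union of rectangles $\mathcal U\times\mathcal V$ whose index sets are all disjoint. Each rectangle contributes at most $\|A\|(|\mathcal U|+|\mathcal V|)/2$, which proves (4).

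The ordering hypothesis makes $K_{b^{-R}}(i,j)$ vanish for $i<j$. Thus $\sum_{i\le j}K_{b^{-R}}(i,j)\le mb^R$. Telescoping over scales with (3) and (4) gives

$$\Sigma\lesssim mb^2R\log(2m)\max_{\rho\le r\le R}b^{3r/2}\sqrt{M_P(b^{-r})M_L(b^{-r})}.\tag{5}$$

**Lower bound on $\Sigma$:** Put $\sigma=b^{-\rho-1}$, and let a tilde denote rounding down to a multiple of $\sigma$. For a slope $t\in[0,1)$, define the *strip* of index $j$ as $\lfloor(\tilde y_j-t\tilde x_j)/\sigma\rfloor$. There are at most $2/\sigma$ strips for each $t$.

Let $n(t,j)$ count the indices $j'\ge j$ in the same strip as $j$, and let $Z=\sum_in(\tilde\theta_i,i)$. If $j'$ and $i$ share a strip for $t=\tilde\theta_i$, then $|\Delta_{ij'}|\le4\sigma\le b^{-\rho}/2$. Consequently,

$$\Sigma\ge Z/(100b\sigma).$$

Draw $i$ uniformly. Then draw $j$ uniformly among the indices with the same rounded point as $i$. The pair is exchangeable, so $j$ is uniform and $\mathbb P(j\ge i)\ge1/2$. When $j\ge i$, we have $n(\tilde\theta_i,j)\le n(\tilde\theta_i,i)$. Markov's inequality gives $\mathbb P(n(\tilde\theta_i,i)>4Z/m)\le1/4$. Therefore the event

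$$n(\tilde\theta_i,j)\le4Z/m$$

has probability at least $1/4$.

For a fixed slope, at most $4Z/m$ indices in each strip satisfy this inequality. If $\tilde\theta_i$ and $j$ were independent, the event would thus have probability at most $q=8Z/(\sigma m^2)$.

The mutual information between $\tilde\theta_i$ and $j$ is at most $I$. Applying the data processing inequality to the indicator of the event gives $I\ge\frac14\log(1/q)-\log2$. Hence $Z\gtrsim\sigma m^2e^{-4I}$, and $\Sigma\gtrsim m^2e^{-4I}/b$. Together with (5), this proves (1). □

### 4.2. A random walk over scales

**Lemma 2.** *Let $\rho\ge1$ and $D\ge2\rho$ be integers, and let $\Omega=\{(k,l)\in\mathbb Z_+^2:k+l<D-\rho\}$. Assign to each $(k,l)\in\Omega$ an integer $r\in[\rho,D-k-l]$. A walk starts at $(0,0)$, moves from $(k,l)$ to $(k+r,l)$ or $(k,l+r)$ with equal probabilities, and stops on leaving $\Omega$. If $\pi(z)$ is the probability that it visits $z$, then*

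$$\sum_{z\in\Omega}\pi(z)^2\lesssim\frac{D}{\rho\log(D/\rho)}.$$

*Proof.* Run two independent copies. At each step, move the unfinished copy with the smaller $k+l$, breaking ties in favor of the first.

If both paths contain $z\in\Omega$, the copy that arrives first waits there for the other. So the expected number of steps taken from a common position is at least $\sum_z\pi(z)^2$.

Let $t\in[-2D,2D]$ be the difference between the two values of $k-l$. Each step changes $t$ by $\pm r$ with equal probabilities. Define

$$\varphi(t)=|t|\log(2eD/|t|),\qquad\varphi(0)=0.$$

On this interval $\varphi$ increases with $|t|$ and lies in $[0,2D]$. With $\tau=t/r$ and $\psi(\tau)=-|\tau|\log|\tau|$,

$$\begin{aligned}\varphi(t+r)+\varphi(t-r)-2\varphi(t)={}&r\log(2eD/r)\big(|\tau+1|+|\tau-1|-2|\tau|\big)\\&+r\big(\psi(\tau+1)+\psi(\tau-1)-2\psi(\tau)\big).\end{aligned}$$

The first term is nonnegative. The last bracket is continuous and tends to zero at infinity, so it is bounded. Every step therefore changes $\varphi$ by at least $-Cr$ in expectation.

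A step from a common position has $t=0$, and increases $\varphi$ by $\varphi(r)\ge\rho\log(D/\rho)$. The step lengths of both copies add up to at most $2D$. Hence

$$\rho\log(D/\rho)\sum_z\pi(z)^2\le2D+2CD.\qquad\square$$

### 4.3. The ordered incidence bound

**Theorem 1.** ***Points that avoid earlier lines:*** *For $0<\eta\le1$, every $\eta$-ordered sequence has $N\lesssim\eta^{-3/2}E(1/\eta)$ terms.*

*Proof.* The points are $\eta/\sqrt2$-separated, so $N\lesssim\eta^{-2}$. We may therefore assume that $\eta$ is below any fixed constant. Set

$$\ell=\log(1/\eta),\quad D=\lfloor\ell^{1/4}\rfloor,\quad\rho=\lceil(\log D)^{1/4}\rceil,\quad b=\lceil(3/\eta)^{1/D}\rceil.$$

Then $\eta\ge3b^{-D}$, $\log b\ge\ell^{3/4}$, and $D\log b=\ell+O(D)$.

**Windows:** Write $\theta^{(l)}=b^{-l}\lfloor b^l\theta\rfloor$. For $k,l\ge0$ with $k+l\le D$, let $Q_{k,l}$ partition the indices according to the integer parts of

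$$b^kx,\qquad b^{k+l}(y-\theta^{(l)}x),\qquad b^l\theta.$$

We call its classes *windows*. The partition $Q_{0,0}$ is trivial, and $Q_{k+1,l}$ refines $Q_{k,l}$.

Inside a window, use the fractional parts $(x',y',\theta')$ of these three numbers as coordinates. This multiplies every $\Delta_{ij}$ by $b^{k+l}$. Each window thus becomes a $3b^{-R}$-ordered sequence, where $R=D-k-l$. If $R=0$ it has a single term, since the rescaled gaps are smaller than $2$.

**A uniform subsequence:** There are $s\le(D+1)^2$ partitions. Put $\Gamma=1+\log_2N$. Label each index by the $s$ numbers $\lfloor\log_2(\text{size of its window})\rfloor$, and keep the most frequent label. At least $N/\Gamma^s$ indices remain.

If a partition has entry $a$ in this label, at most $N/2^a$ of its windows are occupied. Repeatedly delete any occupied window that retains fewer than $2^a/(2s\Gamma^s)$ indices, where $a$ is the entry of its partition. This removes at most $N/(2\Gamma^s)$ indices in total. Afterwards, the occupied windows of each partition have sizes within a factor $4s\Gamma^s$ of each other.

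Since $\log(4s\Gamma^s)\lesssim\ell^{1/2}\log\ell$, this factor is at most $b$. From now on we work with the remaining subsequence, which has at least $N/b$ terms. Let $b^{\Phi(k,l)}$ be the size of its largest window in $Q_{k,l}$.

**Concentration inside a window:** Fix a window of $Q_{k,l}$ and an integer $r\in[0,R]$. The partition $Q_{k+r,l}$ divides it by the grid of side $b^{-r}$ in $(x',y')$. Thus, in rescaled coordinates,

$$M_P(b^{-r})\le4b^{\Phi(k+r,l)}.$$

Next, a closed square of side $b^{-r}$ in $(\theta',u')$, where $u'=y'-\theta'x'$, allows at most two values of $t=b^{-r}\lfloor b^r\theta'\rfloor$. For each of them,

$$b^{k+l+r}(y-\theta^{(l+r)}x)=b^ru'+b^r(\theta'-t)x'+\text{constant}.$$

This quantity ranges over an interval of length at most $2$. So the square meets at most six windows of $Q_{k,l+r}$, and

$$M_L(b^{-r})\le6b^{\Phi(k,l+r)}.$$

**Slope information:** For a uniformly random index, let $H_l(k)$ be the base-$b$ entropy of $\lfloor b^{l+\rho+1}\theta\rfloor$ conditional on its window in $Q_{k,l}$. It lies in $[0,\rho+1]$ and is nonincreasing in $k$. On the set $\Omega$ of Lemma 2, define

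$$J(k,l)=H_l(k)-H_l(k+\rho+1)\in[0,\rho+1].$$

For fixed $l$, the sum over $k$ splits into $\rho+1$ telescoping sums, so it is at most $(\rho+1)^2$. Hence

$$\sum_{z\in\Omega}J(z)^2\le D(\rho+1)^3.\tag{6}$$

The number $J(k,l)\log b$ is the size-weighted average, over the windows of $Q_{k,l}$, of the information $I$ in Lemma 1. Choose an occupied window with $I\le J(k,l)\log b$. It has $m\ge b^{\Phi(k,l)-1}$ terms, and $R\log(2m)\le b$.

Apply Lemma 1 to this window, absorbing absolute constants into one more factor $b$. We obtain an integer $r\in[\rho,D-k-l]$ with

$$\Phi(k,l)\le\frac{\Phi(k+r,l)+\Phi(k,l+r)}2+\frac{3r}2+4J(k,l)+6.\tag{7}$$

**Averaging:** Use these values of $r$ in the walk of Lemma 2. It makes at most $D/\rho$ steps, of total length at most $D$. At its final position $R\le\rho$, and each window splits into at most $b^{2R}$ singleton windows of $Q_{k+R,l}$. Thus $\Phi\le2\rho$ there. Iterating (7) gives

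$$\Phi(0,0)\le\frac{3D}2+2\rho+\frac{6D}\rho+4\sum_{z\in\Omega}\pi(z)J(z).$$

By Cauchy–Schwarz, (6) and Lemma 2, the last sum is $O(D\rho/\sqrt{\log D})$. With our choice of $\rho$,

$$\log N\le(\Phi(0,0)+1)\log b\le\left(\tfrac32+O\big((\log\ell)^{-1/4}\big)\right)\ell.\qquad\square$$

## 5. Convergence analysis

Section 5.1 turns Theorem 1 into upper bounds on travel, and Section 5.2 gives the lower bounds. Throughout, Assumption 1 holds and $\nu=\max\{1,h/\varepsilon\}$.

### 5.1. Upper bounds

**Lemma 3.** *Let $\varepsilon/2\le\lambda\le1$. Take $p_1,\dots,p_N\in[-1,1]^2$, and segments $\Lambda_i$ of half-length $\lambda$ centered at $p_i$. If $\operatorname{dist}(p_j,\Lambda_i)\ge\varepsilon/4$ whenever $i<j$, then*

$$N\lesssim\lambda^{-1/2}\varepsilon^{-3/2}E(\lambda/\varepsilon).$$

*Proof.* Split the segments into four direction classes, and rotate each class so that its slopes lie in $[0,1)$. Cover its points by $O(\lambda^{-2})$ half-open squares of side $\lambda/2$.

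If $p_i,p_j$ share a square, the vertical line through $p_j$ meets $\Lambda_i$. For $i<j$, their vertical distance is therefore at least $\varepsilon/4$. After rescaling, each square holds an $\varepsilon/(2\lambda)$-ordered sequence. Apply Theorem 1 and sum over the squares. □

**Theorem 2.** ***Travel with run-out:*** *For all $X$, $S_0$, $h\in[0,1]$, tie-breaking choices and allowed run-outs, the distance traveled in Algorithm 1 is*

$$\lesssim\varepsilon^{-2}\nu^{-1/2}E(\nu).$$

*Proof.* Each target is more than $\varepsilon$ away from all earlier samples. Hence $d_j>\varepsilon$, and the targets are $\varepsilon$-separated. There are thus $O(\varepsilon^{-2})$ legs, each of length at most $3$. This settles the case $h\le\varepsilon$, so assume $h>\varepsilon$.

The boundary of $X$ has length at most $8$, so only $O(1/\varepsilon)$ targets lie within $\varepsilon$ of it. Their legs have total length $O(1/\varepsilon)$, and we discard them.

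For each remaining target $p_i$, let $\Lambda_i$ be the segment of half-length $\lambda_i$ centered at $p_i$ along the heading. By convexity, $\Lambda_i\cap X$ is contained in leg $i$.

Suppose a later remaining target were within $\varepsilon/2$ of a point of $\Lambda_i$. That point would belong to $X$, and hence to leg $i$. The target would then be within $\varepsilon$ of an earlier sample, which is impossible. So Lemma 3 applies to any family of these legs with $\lambda_i\ge\lambda$.

The legs with $d_j\ge h$ have total length $\lesssim h^{-1/2}\varepsilon^{-3/2}E(\nu)$.

Group the other legs by $\lambda\le d_j<2\lambda$, where $\lambda=2^{-i}h>\varepsilon/2$ and $i\ge1$. Each leg in such a group has length at most $6\lambda$, so the group contributes $\lesssim\lambda^{1/2}\varepsilon^{-3/2}E(\nu)$. These contributions sum to $\lesssim h^{1/2}\varepsilon^{-3/2}E(\nu)$.

Since $h\le1$ and $h^{-1/2}\varepsilon^{-3/2}=\varepsilon^{-2}\nu^{-1/2}$, the proof is complete. □

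A robot that cannot turn sharply has a short run-out imposed on it.

**Corollary 1.** ***Travel with bounded curvature:*** *Let $\kappa\ge1$ and $\varepsilon\le1/\kappa$. Suppose the heading of the robot is $\kappa$-Lipschitz in arc length. While $\overline\delta(S)>\varepsilon$, it selects a farthest point, reaches it by a trip of length at most $A$, and selects again on arrival. It may leave $X$, recording only the samples that fall in $X$. Then its total distance is*

$$\lesssim(1+A)\,\kappa^{1/4}\varepsilon^{-7/4}E(1/\varepsilon).$$

*Proof.* Put $\lambda=\sqrt{\varepsilon/(2\kappa)}$, so that $\varepsilon/2\le\lambda\le1$. Trips shorter than $\lambda$ contribute $O(\lambda\varepsilon^{-2})=O(\varepsilon^{-3/2})$.

Divide the other trips alternately into two classes. Then discard the $O(1/\varepsilon)$ trips whose targets are within $\varepsilon$ of the boundary.

Consider the arc that extends a length $\lambda$ on each side of a remaining target. It is completed before any later target of the same class is selected. Such a later target is more than $\varepsilon/2$ from the arc, since otherwise a recorded sample would lie within $\varepsilon$ of it.

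Each point of the tangent segment of half-length $\lambda$ is within $\kappa\lambda^2/2=\varepsilon/4$ of the arc. Lemma 3 therefore bounds the size of each class by $O(\kappa^{1/4}\varepsilon^{-7/4}E(1/\varepsilon))$. □

### 5.2. Lower bounds

In this section $X=[-1,1]^2$, the robot works alone, and $\varepsilon\le10^{-5}$. The next lemma lets us prescribe the targets by leaving holes in the initial samples.

**Lemma 4.** *Let $p_1,\dots,p_N\in X$ be at least $4\varepsilon$ from each other, from $z_0$ and from the boundary. There is a set $S_0\ni z_0$ of $O(\varepsilon^{-2})$ samples, with $\overline\delta(S_0)\le2\varepsilon$, that has the following property for every $j$. If $S\supseteq S_0\cup\{p_1,\dots,p_{j-1}\}$, and $S\setminus S_0$ has no point within $2\varepsilon$ of $p_j,\dots,p_N$, then $p_j$ is the unique farthest point and $\overline\delta(S)>\varepsilon$.*

*Proof.* Choose $2\varepsilon>r_1>\dots>r_N>1.5\varepsilon$. Let hole $i$ be the open disc of radius $r_i$ about $p_i$. Let $S_0$ consist of $z_0$, the vertices of a regular hexagon inscribed in each hole, and a maximal $\varepsilon$-separated subset of the part of $X$ outside the holes.

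Points outside the holes are within $\varepsilon$ of $S_0$. A point of hole $i$ at distance $t>0$ from $p_i$ has a hexagon vertex within distance

$$\sqrt{t^2-\sqrt3\,tr_i+r_i^2}<r_i.$$

The smaller of this bound and $t$ is at most $r_i/\sqrt3<1.2\varepsilon$. Thus, for $i<j$, all of hole $i$ is within $1.2\varepsilon$ of $S$. For $i\ge j$, the distance to $S$ on hole $i$ has its unique maximum $r_i$ at $p_i$. □

**Theorem 3.** ***Travel when stopping at the targets:*** *A VSOO exploration robot always travels $O(\varepsilon^{-2})$. For some $S_0$ with $\overline\delta(S_0)\le2\varepsilon$, it travels $\gtrsim\varepsilon^{-2}$. Likewise, for $0\le h\le10^{-5}$, some such $S_0$ makes Algorithm 1 travel $\gtrsim(\varepsilon+h)^{-2}$.*

*Proof.* Each VSOO expansion has bounded length and samples a point that was farthest when the cell was selected. These points are $\varepsilon$-separated, which gives the upper bound.

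For the lower bounds, take $h=0$ in the case of VSOO, and put $g=20(\varepsilon+h)$. Consider the points

$$\big(\pm(\tfrac14+ug),\ vg\big),\qquad u,v\in\mathbb Z_+,\quad ug\le\tfrac14,\quad vg\le\tfrac12.$$

List them as $z_0=p_0,p_1,\dots,p_N$, with $u$ nondecreasing and the sign alternating. Then $N\gtrsim g^{-2}$. Each edge $[p_{i-1},p_i]$ has length at least $1/2$ and slope in $[-1,1]$.

An edge with right endpoint $p$ lies in $p+\{(x,y):x+|y|\le0\}$. A later point on the right equals $p+(x,y)$ with $x+|y|\ge g$. It is therefore at least $g/\sqrt2$ from the edge. The same holds on the left.

Take $S_0$ from Lemma 4, and suppose $p_j$ is the current farthest point. In Algorithm 1, leg $j$ stays within $2h$ of $[p_{j-1},p_j]$.

In VSOO, every largest cell has $p_j$ as its farthest point and has size below $2\varepsilon$. All four expansion points then lie within $4\varepsilon$ of $p_j$. So the path stays within $4\varepsilon$ of the same edge.

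In both cases the robot samples $p_j$ and stays more than $2\varepsilon$ from the later targets. By induction it visits $p_1,\dots,p_N$ in order. □

**Remark 2.** *This robot erodes two regions from their inner sides, and each leg ends just where the unexplored part begins. A run-out forces the leg to continue. To avoid the remaining holes, the robot must then pass them tangentially, as in the next construction.*

**Theorem 4.** ***Sharpness of the run-out bound:*** *For every $0\le h\le10^{-5}$, there are an initial set $S_0$ with $\overline\delta(S_0)\le2\varepsilon$ and allowed run-outs for which Algorithm 1 travels $\gtrsim\varepsilon^{-2}\nu^{-1/2}$.*

*Proof.* Theorem 3 covers $h\le10^9\varepsilon$, so assume $h>10^9\varepsilon$. We construct $\gtrsim h^{-1/2}\varepsilon^{-3/2}$ legs of length at least $0.6$, with run-outs in $[h,2h]$, such that each target is at least $4\varepsilon$ from all earlier legs. Lemma 4 and induction then show that Algorithm 1 can follow these legs.

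Put $\alpha=16\sqrt{\varepsilon/h}$, and let $g$ be the least multiple of $100h$ with $g\ge4\alpha$. Then $g\le100h+4\alpha<1/200$. Set

$$K=\lfloor1/(100g)\rfloor,\qquad T=\lceil h/(4\alpha)\rceil.$$

**Centers:** For each $a\in\frac12+100h\mathbb Z_+$ with $a\le\frac34$, *ring* $a$ consists of the centers

$$(a,\ 100hu+gv),\qquad0\le u<g/(100h),\quad0\le v<K,$$

with $u,v$ integers, together with their images under quarter-turns about the origin. They lie on the four sides of $[-a,a]^2$, within $1/100$ of the midpoints. The $4K$ centers with the same $a$ and $u$ form a *group*.

**Legs:** Start at $z_0=(0,-\frac12+100h)$. Visit the sides counterclockwise, completing one group at a time, in order of nondecreasing $a$.

A leg *aimed at $c$ with radius $r$* follows the tangent from the current stop to the circle of center $c$ and radius $r$, keeping the circle on its left. Its target is the point of tangency. We always take $r\le h/10$, so the leg stops within $2.1h$ of $c$.

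Each group is treated in rounds $m=0,\dots,\lfloor h/(80\varepsilon)\rfloor$, using the radius $h/10-4\varepsilon m\ge h/20$. Round $0$ is a single leg, aimed at any center of the group on the next side.

For the other rounds, join each center of the group by a directed edge to all $K$ centers of the group on the following side. This graph is connected and balanced, so it has an Euler circuit, with $4K^2$ edges. Each round follows that circuit $T$ times.

There are $\gtrsim g/h^2$ groups. Since $T/g\gtrsim1/\alpha$, the number of legs is

$$\gtrsim\frac g{h^2}\cdot\frac h\varepsilon\cdot TK^2\gtrsim\frac1{\alpha h\varepsilon}\gtrsim h^{-1/2}\varepsilon^{-3/2}.$$

Take any segment whose endpoints are within $1/50$ of the midpoints of consecutive sides of a ring. Its length lies in $[0.6,1.2]$, and its direction is within $5^\circ$ of the diagonal joining those midpoints. This applies to every leg, and to the other segments used below.

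**Choice of run-outs:** We arrange that two legs aimed at the same center $c$ in the same round have headings differing by at least $\alpha$.

Suppose first that they come from different centers $c_1,c_2$. These are at least $g$ apart, so the directions of $c-c_1$ and $c-c_2$ differ by at least $g\sin40^\circ/1.2\ge g/2$. Each heading is within $\arcsin(2.2h/0.6)\le4h$ of the corresponding direction. The headings thus differ by at least $g/2-8h\ge g/4\ge\alpha$.

It remains to separate the $T$ legs along the same edge. The heading from a stop $z$ is

$$\arg(c-z)-\arcsin(r/\|c-z\|).$$

As the preceding run-out grows from $h$ to $2h$, the stop $z$ moves at unit speed, within $10^\circ$ of the perpendicular to $c-z$. The first term changes monotonically, at rate at least $\cos10^\circ/1.2>0.8$. The second changes at rate below $0.1$.

The heading therefore sweeps an interval of length at least $h/2$. Earlier legs along this edge in this round exclude a total length of at most $2\alpha(T-1)<h/2$. So a suitable run-out exists.

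**Separation:** Let $p$ be a target with center $c'$. Consider an earlier leg, aimed at a center $c$ of ring $a$.

1. If $c'$ is on a later ring, then $p$ is at least $96h$ from the square $[-a-3h,a+3h]^2$, which contains the leg.

2. Suppose $c'=c$. If $p$ belongs to a later round, the leg is tangent to a circle whose radius exceeds $\|p-c\|$ by at least $4\varepsilon$. If it belongs to the same round, its distance from the line of the leg is at least
$$\frac h{20}(1-\cos\alpha)\ge\frac{h\alpha^2}{60}>4\varepsilon.$$

3. Suppose $c'\ne c$ is on the same side of the same ring. The line of the leg passes within $h/10$ of $c$, and meets that side at an angle of at least $40^\circ$. Its distance from $p$ is at least $100h\sin40^\circ-h/5$.

4. Suppose $c'$ is on ring $a$, on the side from which the leg departs. If the leg starts at $z_0$ or at an earlier ring, it starts at least $97h$ inside this side and moves away from it.

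   Otherwise, rotate so that this is the right side, and put the origin at the center just visited. The preceding heading is in $[40^\circ,50^\circ]$, so both coordinates of the stop lie in $[0.5h,1.7h]$. The new heading is in $[130^\circ,140^\circ]$, so the line of the leg meets the side at a height in $[0.9h,4h]$. All centers on this side have heights in $100h\mathbb Z$. Thus the distance from $p$ to the line is at least $0.9h\sin40^\circ-h/10>0.4h$.

5. If $c'$ is on one of the other two sides of ring $a$, the distance exceeds $1/2$.

In every case the distance is at least $4\varepsilon$, as required. □

**Remark 3.** *For $\varepsilon\le h\le10^{-5}$, Theorems 2 and 4 determine the worst case up to a constant and the factor $E(h/\varepsilon)$. Extending each trip by a distance of order $h$ thus saves a factor of about $\sqrt{h/\varepsilon}$ overall. For fixed $h$, the exponent $3/2$ lies strictly between that of a planned sweep and that of stopping at the targets.*

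## 6. Conclusion

This paper measured the worst-case value of intermediate samples in planar farthest-point exploration. We showed that (i) they do not improve the order $\varepsilon^{-2}$ of a VSOO exploration robot, and (ii) a small fixed run-out lowers the exponent to exactly $3/2$. We also showed that (iii) bounded curvature, with trips of bounded length, gives an exponent of at most $7/4$. The last two results follow from (iv) an incidence bound for points that avoid only earlier lines.

Three questions remain open. Our lower bounds use prepared initial samples, so a robot starting from a single sample may do better. We have not shown that $7/4$ is sharp. Finally, the exponent with run-out in three dimensions is unknown; the related unordered problem is studied by Maldague et al. (2025).

## References

Choset, H., 2001. Coverage for robotics – a survey of recent results. Annals of Mathematics and Artificial Intelligence 31, 113–126.

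Cohen, A., Pohoata, C., Zakharov, D., 2025. Lower bounds for incidences. Inventiones Mathematicae 240. arXiv:2409.07658.

Gonzalez, T. F., 1985. Clustering to minimize the maximum intercluster distance. Theoretical Computer Science 38, 293–306.

Guth, L., Solomon, N., Wang, H., 2019. Incidence estimates for well spaced tubes. Geometric and Functional Analysis 29, 1844–1863.

Hunter, Z., Pohoata, C., Verstraëte, J., Zhang, S., 2026. Large point-line matchings and small Nikodym sets. arXiv:2601.19879.

Kwapień, S., Pełczyński, A., 1970. The main triangle projection in matrix spaces and its applications. Studia Mathematica 34, 43–68.

Logunov, A., Zakharov, D., 2025. A fractal-like configuration of point-line pairs for the minimal distance problem. arXiv:2511.10509.

Maldague, D., Wang, H., Zakharov, D., 2025. Heilbronn's triangle problem in three dimensions. arXiv:2510.26644.

Pohoata, C., 2026. The sharp exponent for the minimal distance problem. arXiv:2607.20422.

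Pronzato, L., Zhigljavsky, A., 2023. Quasi-uniform designs with optimal and near-optimal uniformity constant. Journal of Approximation Theory 294, 105931.

Roth, K. F., 1972. On a problem of Heilbronn, II. Proceedings of the London Mathematical Society (3) 25, 193–212.

Sântejudean, T., Ceapă, M., Herzal, R., Pop, E., Varma, V. S., Morărescu, I.-C., Buşoniu, L., n.d. Multirobot path-aware global optimization.
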